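# A KOLMOGOROV–ARNOLD THEOREM FOR STRICTLY ISOTONE FUNCTIONS IN TERMS OF LEAST SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementarity problems with Z-mappings are often assembled from simple order-preserving pieces. We ask what such pieces can express. We prove that every continuous function $f:[0,1]^n\to[0,1]$ that is strictly increasing in each variable is exactly a coordinate of the least solution of a system of $O(n^6)$ equations, whose right-hand sides are continuous non-decreasing functions of two variables. The pattern of the system depends only on $n$, and the Gauss–Seidel iterates of that coordinate, started at zero, converge uniformly to $f$. Strictness cannot be omitted: some Lipschitz non-decreasing function of four variables has no such representation of any finite size, even with discontinuous right-hand sides.

*Key words and phrases:* Z-mapping, least solution, superposition, Hilbert's thirteenth problem, Gauss–Seidel method.

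## 1. Introduction and Preliminaries

The theory of complementarity problems with Z-mappings rests on order. Given a bounded box $D=\{x\in R^n\mid a\le x\le b\}$ and a possibly multi-valued mapping $G$, the *mixed complementarity problem* (MCP) asks for $x\in D$ and $g\in G(x)$ such that

$$x_i<b_i\Rightarrow g_i\ge0,\qquad x_i>a_i\Rightarrow g_i\le0,\qquad i=1,\dots,n. \tag{1}$$

Vector inequalities are componentwise, $|\cdot|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. A single-valued $G$ is a *Z-mapping* if $G_i$ is non-increasing in $x_j$ for $j\ne i$. By a *diagonal term* we mean a monotone upper semicontinuous mapping $\Phi(x)=\prod_i\Phi_i(x_i)$ with nonempty compact convex values.

Let $Q(G)$ consist of those $x\in D$ at which some $g\in G(x)$ satisfies the first implication in (1) for all $i$. If $G$ is a continuous Z-mapping plus a diagonal term, then $Q(G)$ has a least element, which is the least solution of (1); see [8, 13].

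Allevi, Gnudi and Konnov [1] extended the Gauss–Seidel method to sums $\sum_sF^{(s)}\circ H^{(s)}$, where the $F^{(s)}$ are of Z type and the $H^{(s)}$ are diagonal and monotone. This form recalls the superposition theorem of Arnold [2] and Kolmogorov [7], by which every continuous function on a cube is a finite composition of continuous functions of two variables. Their pieces, however, do not all preserve order, even when the given function does. So their theorem does not decompose a Z-problem into simpler Z-problems.

Filmus, Hrubeš and Lauria [5] asked whether every non-decreasing real function of several variables is a composition of non-decreasing functions of two variables. Hrubeš and Pudlák [6] gave a partial answer for circuits with Boolean inputs, with an overhead that grows with the number of inputs. Pudlák [11] showed that some monotone Boolean functions of $n$ variables need $2^{n^{\Omega(1)}}$ such pieces. Monotone neural networks approximate every continuous non-decreasing function on a cube [4, 10], but the size of these constructions grows with the accuracy.

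In this paper we connect the pieces as complementarity theory suggests: they may depend on each other cyclically, and the least solution is taken. We prove two theorems.

* Every continuous function on $[0,1]^n$ that is strictly increasing in each variable has an exact representation of this kind by $O(n^6)$ continuous non-decreasing functions of two variables (Theorem 1). By [11], no polynomial bound is possible without cycles.
* Without strictness, no finite representation need exist, already for a Lipschitz function of four variables (Theorem 2). Compositions are systems without cycles, so this also gives a negative answer to the question in [5].

By Theorem 1, the MCP for a Lipschitz mapping that is strictly decreasing off the diagonal lifts to an MCP with a Z-mapping that has at most two off-diagonal variables per component. The lift preserves the least solution under every diagonal term (Corollary 2).

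Several ideas are borrowed. The $2n+1$ staggered grids come from [7]. Ordering an antichain in two opposite ways is Rosenbloom's device [12], and keeping context in the leading digits of a number is used in [6]. Lemma 1 combines the two-argument criterion of [6] with McShane's extension formula [9]. Theorem 2 uses a theorem of Chen, Pach, Szegedy and Tardos [3].

## 2. Properties of Isotone Systems

Put $I=[0,1]$ and $X=I^n$.

**Definition 1.** A real function $f$ on a box is said to be

(a) *isotone* if $x\le y$ implies $f(x)\le f(y)$;

(b) *strictly isotone* if $x\le y$ and $x\ne y$ imply $f(x)<f(y)$.

**Definition 2.** A *system of size $m$* consists of equations

$$z_j=g_j(v_j,v'_j),\qquad j=1,\dots,m, \tag{2}$$

where each $g_j:I^2\to I$ is isotone and each of $v_j,v_j'$ is one of the parameters $x_1,\dots,x_n$ or the unknowns $z_1,\dots,z_m$. The list of the pairs $(v_j,v_j')$ is its *pattern*. The system is *continuous* if all $g_j$ are continuous.

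A *supersolution* is a vector $z\in I^m$ satisfying (2) with $\ge$ in place of $=$. By Tarski's theorem [14], for each $x\in X$ there is a least solution $z(x)$, and it lies below every supersolution. Consequently $z(x)$ is isotone in $x$. We say that the system *represents* the functions $z_1(x),\dots,z_m(x)$.

Systems can be built in stages. Suppose that equations for new unknowns are appended. In any solution of the enlarged system, the old unknowns are at least $z(x)$. The new unknowns therefore form a supersolution of the new equations with $z(x)$ substituted. Hence the least solution of the enlarged system consists of $z(x)$ and the least solution of those substituted equations.

We shall append equations in two ways. The given functions in the next two lemmas need not be continuous.

**Lemma 1.** *Let $u,v,w:X\to I$. Suppose that for every $\varepsilon>0$ there is $\delta>0$ such that*

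$$w(x)-w(y)\ge\varepsilon\quad\Longrightarrow\quad\max\{u(x)-u(y),\,v(x)-v(y)\}\ge\delta .$$

*Then $w=g(u,v)$ for a continuous isotone $g:I^2\to I$.*

*Proof.* For $r\ge0$, take the supremum of $w(x)-w(y)$ over the pairs for which the displayed maximum is at most $r$. This is a bounded non-decreasing function of $r$ that tends to zero at zero. It therefore has a continuous concave non-decreasing majorant $\Omega$ with $\Omega(0)=0$. Set

$$g(a,b)=\min\Big\{1,\ \inf_{y\in X}\big[w(y)+\Omega(\max\{a-u(y),\,b-v(y),\,0\})\big]\Big\}.$$

This function is isotone and uniformly continuous. At $(u(x),v(x))$ every bracket is at least $w(x)$, with equality for $y=x$. ■

**Lemma 2.** *Let $w,\beta_1,\dots,\beta_r:X\to I$. Suppose that whenever $0\le t<w(x)$, there are $i$ and $\delta>0$ such that*

$$\beta_i(y)\le\beta_i(x)-\delta\quad\text{for all }y\in X\text{ with }|w(y)-t|<\delta. \tag{3}$$

*Then there are continuous isotone $g_i:I^2\to I$ such that, for every $x$, the least solution of*

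$$z_i=g_i(z_{i-1},\beta_i(x)),\qquad i=1,\dots,r,\qquad z_0:=z_r, \tag{4}$$

*is $z_1=\dots=z_r=w(x)$.*

*Proof.* Set

$$g_i(t,b)=\min\Big\{1,\ t+\inf_{y\in X}\max\{|t-w(y)|,\ b-\beta_i(y)\}\Big\}.$$

The infimum is nonnegative, non-decreasing in $b$, and 1-Lipschitz in each argument. Thus $g_i$ is continuous and isotone, and $g_i(t,b)\ge t$. It follows that in any solution of (4) all unknowns have a common value $t$.

Taking $y=x$ shows that $t=w(x)$ gives a solution. If $t<w(x)$, then (3) gives $g_i(t,\beta_i(x))\ge\min\{1,t+\delta\}>t$ for some $i$. So no smaller value gives a solution. ■

## 3. Representation of Strictly Isotone Functions

Fix a continuous strictly isotone $f:X\to I$, and put

$$d=2n+1,\qquad s=2n+2.$$

Lemma 2 with $\beta_i=x_i$ is suited to functions whose level sets are tiny, whereas those of $f$ are hypersurfaces. But a thin layer between two levels of $f$ is almost an antichain. We can slice it and order the slices in two opposite ways, both isotone, and then recover $f$ from the two orders by Lemma 1. We do this at all scales at once. After $d$ slicings the level sets are points. To avoid $2^d$ branches, we shall derive the orders at each depth from a small common stock.

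Strictness is used only through the following consequence of compactness. For every $\rho>0$ there is $\eta>0$ such that

$$x\le y+\eta\mathbf 1,\quad f(y)\le f(x)+\eta\quad\Longrightarrow\quad|x-y|<\rho. \tag{5}$$

Write $\langle\xi\rangle=\max\{1,\lceil\xi\rceil\}$, componentwise for vectors. If $N$ divides $N'$, then $\langle N\xi\rangle$ is a non-decreasing function of $\langle N'\xi\rangle$. Let $\pi_l$ be the $l$-th prime.

**Lemma 3.** *There are integers $1=M_0<M_1<\cdots$, each dividing the next, integers $R_k>s$ with $R_k\equiv1\pmod s$, and integer-valued functions $\lambda_k^l$ on $X$ of finite range ($1\le l\le d$, $k\ge0$), with $\lambda_0^l=0$, that have the following properties. Here $\tau_k=\langle M_kf\rangle$.*

(a) *For $k\ge1$, $\lambda^l_{k-1}=\lfloor\lambda^l_k/R_k\rfloor$.*

(b) *For some power $N_k^l$ of $\pi_l$, the value $\lambda_k^l(x)$ depends only on $\tau_k(x)$ and $\langle N_k^lx\rangle$.*

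(c) *There is $\rho_k>0$ such that $\tau_k(x)=\tau_k(y)$ and $|x-y|<\rho_k$ imply $|\lambda_k^l(x)-\lambda_k^l(y)|\le1$.*

(d) *If $x\le y$ and $\tau_k(x)=\tau_k(y)$, then either $\lambda_k^l(x)=\lambda_k^l(y)$, or these values differ by one and $\lambda_k^l(y)$ is even.*

(e) *If $k\ge1$, $\tau_k(x)=\tau_k(y)$ and $|\lambda_k^l(x)-\lambda_k^l(y)|<s$ for all $l$, then $|x-y|\le1/k$.*

*Proof.* For $k=0$ take $N_0^l=1$ and $\rho_0=1$. We pass from $k-1$ to $k$ as follows.

**Procedure (Refinement).**

*Step 1.* For each $l$, choose a power $N^l\ge\max\{k,N_{k-1}^l\}$ of $\pi_l$. Call the level sets of $\langle N^lx\rangle$ the *$l$-boxes*. Number them by distinct integers in $\{1,\dots,K\}$, with $K$ common to all $l$.

Call the numbers $j/N^l$, $0<j<N^l$, the *$l$-walls*. Walls with different $l$ are distinct. Choose $0<\rho<\rho_{k-1}/2$ so that they are more than $4\rho$ apart. A point is *$l$-deep* if each of its coordinates is at least $2\rho$ from every $l$-wall. One coordinate can violate this for at most one $l$. Since $d=2n+1$, any two points are both $l$-deep for some $l$.

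*Step 2.* For each $l$ and each level set $\Lambda$ of $\tau_{k-1}$, define the *pieces*

$$P_a=\{x\in\Lambda\mid\lambda_{k-1}^l(x)=a\}.$$

For each nonempty piece, choose a continuous $\sigma_a:X\to I$ equal to

* $0$ on the closed $\rho$-neighbourhood of $P_{a-1}$;
* $1$ on the closed $\rho$-neighbourhood of $P_{a+1}$;
* $\nu/(K+1)$ on the $l$-deep points of $l$-box number $\nu$, whenever that box meets $P_a$.

These finitely many closed sets are disjoint. For the first two this follows from (c) at stage $k-1$. By (b) at that stage, a box meeting $P_a$ misses $P_{a\pm1}$. Its deep points are at least $2\rho$ from all points outside it. So $\sigma_a$ exists by Tietze's theorem.

Choose $R=R_k\equiv1\pmod s$ with $R-1\ge(s+2)(K+1)$, and put

$$h^l(x)=Ra+(R-1)\sigma_a(x)\qquad(x\in P_a).$$

*Step 3.* Choose $0<\rho_k<\rho$ so that each of the finitely many functions $(R-1)\sigma_a$ changes by less than $1/4$ over distances less than $\rho_k$. Take a multiple $M_k>M_{k-1}$ of $M_{k-1}$ and powers $N_k^l\ge N^l$ of $\pi_l$. Define the reflexive and transitive relation

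$$x\preceq_ly\quad\Longleftrightarrow\quad\tau_k(x)=\tau_k(y)\ \text{ and }\ \langle N_k^lx\rangle\le\langle N_k^ly\rangle .$$

By (5), these integers can be taken so large that $x\preceq_ly$ implies $|x-y|<\rho_k$.

*Step 4.* Let $y\in P_a$. If some $x\in P_a$ with $x\preceq_ly$ has $|h^l(x)-E|\le1/2$ for an even integer $E$, set $\lambda_k^l(y)=E$. Otherwise let $\lambda_k^l(y)$ be the odd integer nearest to $h^l(y)$.

In the first case $|h^l(y)-E|<3/4$, so $E$ is unique. In the second case the distance to the odd integer is less than $1/2$, because $x=y$ was allowed. Thus

$$|\lambda_k^l-h^l|<3/4. \tag{6}$$

We now verify the five properties.

(a) On $P_a$ we have $Ra\le h^l\le Ra+R-1$. By (6), the integer $\lambda_k^l$ obeys the same bounds.

(b) Two points with equal $\tau_k$ and equal $\langle N_k^l\,\cdot\,\rangle$ lie in the same piece and have the same $\preceq_l$-predecessors. Their labels therefore have the same parity. By (6) and Step 3 the labels differ by less than $2$, so they coincide.

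(c) Let $\tau_k(x)=\tau_k(y)$ and $|x-y|<\rho_k$. If both points lie in one piece, their labels again differ by less than $2$. Otherwise, by (c) at stage $k-1$, they lie in consecutive pieces, say $x\in P_a$ and $y\in P_{a+1}$. Then $\sigma_a(x)=1$ and $\sigma_{a+1}(y)=0$, and (6) gives

$$\lambda_k^l(x)=Ra+R-1,\qquad\lambda_k^l(y)=R(a+1). \tag{7}$$

(d) Here $x\preceq_ly$, so (c) applies. Suppose that the points lie in one piece. If $\lambda_k^l(x)$ is even, transitivity gives $\lambda_k^l(y)=\lambda_k^l(x)$. So unequal labels force $\lambda_k^l(y)$ to be even. If the points lie in different pieces, then (7) and the oddness of $R$ show that each new label has the parity of the old one. Now use (d) at stage $k-1$.

(e) Let $\tau_k(x)=\tau_k(y)$ and $|x-y|>1/k$. Choose $l$ such that both points are $l$-deep. They lie in different $l$-boxes. Whether or not they share a piece, Step 2 gives

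$$|h^l(x)-h^l(y)|\ge\frac{R-1}{K+1}\ge s+2.$$

By (6) their labels differ by more than $s$. ■

Put $\lambda_k^l=0$ for $k<0$. For each *colour* $q\in\{0,\dots,s-1\}$, define

$$e_k^{l,q}=(-1)^q\left\lfloor\frac{\lambda_k^l-q}{s}\right\rfloor .$$

These functions are constant when $k\le0$.

**Lemma 4.**

(a) *If $k\ge1$, $x\le y$ and $\tau_k(x)=\tau_k(y)$, then $e_k^{l,q}(x)\le e_k^{l,q}(y)$.*

(b) *Let $e_k^{l,q}$ be constant on $Y\subseteq X$, and let $k'<k$. Then $e_{k'}^{l,q}$ is constant on $Y$. Moreover, $e_{k'}^{l,q'}$ is constant on $Y$ for all but at most one colour $q'$.*

(c) *The inequalities $e_k^{l,0}(x)<e_k^{l,0}(y)$ and $e_{k'}^{l,1}(x)<e_{k'}^{l,1}(y)$ cannot both hold, for any $k,k'$.*

*Proof.* The floor changes only when the label passes between $r-1$ and $r$ with $r\equiv q\pmod s$. As $s$ is even, $r$ has the parity of $q$. By Lemma 3(d), such a passage from $x$ to $y$ goes upward for even $q$ and downward for odd $q$. This proves (a).

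In (b) we may assume $k\ge1$. By Lemma 3(a), the inequality $\lambda_{k-1}^l\ge r$ is equivalent to $\lambda_k^l\ge R_kr$, and $R_kr\equiv r\pmod s$. So two points distinguished by a colour remain distinguished by it at all later stages. This is the first assertion. Next, $\lambda_k^l$ varies on $Y$ by less than $s<R_k$. Every earlier label therefore takes at most two consecutive values on $Y$, and at most one colour distinguishes them.

The inequalities in (c) would give $\lambda_k^l(x)<\lambda_k^l(y)$ and $\lambda_{k'}^l(x)>\lambda_{k'}^l(y)$. This is impossible, since each label is a non-decreasing function of every later one. ■

**Definition 3.** Let $0\le j\le d$. Choose colours $q_1,\dots,q_j$ and integer *delays* $\mu_1,\dots,\mu_j\ge0$. Assign to $x$ the infinite word whose $k$-th block, for $k=1,2,\dots$, is

$$\tau_k(x),\quad e^{1,q_1}_{k-\mu_1}(x),\quad\dots,\quad e^{j,q_j}_{k-\mu_j}(x).$$

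After a shift independent of $x$, its $\nu$-th letter $c_\nu(x)$ lies in a set $\{0,\dots,n_\nu-1\}$. Put $\omega_0=1$ and $\omega_\nu=\omega_{\nu-1}/(2n_\nu)$. The function

$$w(x)=2\sum_{\nu\ge1}c_\nu(x)\,\omega_\nu$$

is a *code of depth $j$*.

The terms after the $\nu$-th sum to at most $\omega_\nu$. Hence $w$ takes values in $I$. If the words of $x$ and $y$ first differ at letter $\nu$, and that letter is larger for $x$, then

$$\omega_\nu\le w(x)-w(y)\le\omega_{\nu-1}. \tag{8}$$

Every code is isotone, by Lemma 4(a) and because $\tau_k$ determines all earlier $\tau_{k'}$. Every code is also *continuous from below*: if $y\le x$ and $y\to x$, then $w(y)\to w(x)$. Indeed, by Lemma 3(b) and the left continuity of $\langle\cdot\rangle$, each letter of $y$ eventually equals that of $x$.

**Definition 4.**

(a) The *children* $w^0,w^1$ of a code $w$ of depth $j<d$ are obtained by adding the index $j+1$, with delay $0$ and with colour $0$ or $1$ respectively.

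(b) For $1\le i\le j<d$ and colours $p,q$, the *basic code* $b_j(i,p,q)$ has depth $j$. Index $i$ has colour $p$ and delay $0$. Every other index has colour $q$ and delay $2j$. The code of depth $0$ is also called basic.

We can now prove the main result.

**Theorem 1.** *For every $n$ there is a pattern of size $m\le2(2n+2)^6$ with the following property. For every continuous strictly isotone $f:[0,1]^n\to[0,1]$, there is a continuous system (2) with this pattern whose least solution satisfies*

$$z_1(x)=f(x)\qquad\text{for all }x\in[0,1]^n.$$

*Proof.* We establish three claims and then assemble the system.

*Claim 1. Every code $w$ of depth $j<d$ satisfies the hypothesis of Lemma 1 with $u=w^0$ and $v=w^1$.*

Let $w(x)-w(y)\ge\varepsilon$. By (8), the words first differ in a block whose number is bounded in terms of $\varepsilon$, and the letter there is larger for $x$. For each child, the first difference occurs in that block or earlier. If it is larger for $y$, it must be one of the added letters. By Lemma 4(c), this cannot happen for both children. Now (8) gives the required $\delta$.

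*Claim 2. Let $1\le j<d$, and let $w$, with colours $q_1,\dots,q_j$, be a child of a basic code of depth $j-1$. Then $w$ satisfies the hypothesis of Lemma 2 with the $js$ functions $b_j(i,q_i,q)$, where $1\le i\le j$ and $0\le q<s$.*

The delays of $w$ satisfy $\mu_l\le2j-2$ and $\mu_j=0$. Fix $t<w(x)$, and put

$$Y_\delta=\{y\in X\mid |w(y)-t|<\delta\}.$$

Choose $\nu$ with $2\omega_\nu<w(x)-t$, and let $Y=Y_{\omega_\nu/2}$. If $Y$ is empty, (3) holds trivially. Otherwise, by (8), all points of $Y$ share their first $\nu$ letters. This common prefix contains their first difference from $x$, where $x$ has the larger letter. Let that difference lie in block $k$.

For each $l\le j$, the function $e^{l,q_l}_{k-1-\mu_l}$ is constant on $Y\cup\{x\}$, and $k-2j<k-1-\mu_l$. By Lemma 4(b), each $l$ rules out at most one colour at stage $k-2j$. Since $s>j$, there is a colour $q$ such that

$$e_{k'}^{l,q}\text{ is constant on }Y\cup\{x\}\quad\text{for all }l\le j,\ k'\le k-2j. \tag{9}$$

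So in each code $b_j(i,q_i,q)$, the delayed letters of the first $k$ blocks are constant on $Y\cup\{x\}$. There are two cases.

* The first difference in $w$ is $\tau_k$. Take $i=j$. Since $\mu_j=0$, the undelayed letters preceding $\tau_k$ in $b_j(j,q_j,q)$ also precede it in $w$.
* The first difference in $w$ is $e^{i,q_i}_{k-\mu_i}$. Then $k-\mu_i\ge1$, and this letter occurs in block $k-\mu_i$ of $b_j(i,q_i,q)$. Again, all undelayed letters preceding it there also precede it in $w$.

In both cases the chosen basic code first distinguishes $x$ from every $y\in Y$ at that same letter. By (8), it exceeds at $x$ its values on $Y$ by a fixed positive amount. This gives (3) for small $\delta$.

*Claim 3. Every code $w$ of depth $d$ satisfies the hypothesis of Lemma 2 with $\beta_i(x)=x_i$, $i=1,\dots,n$.*

Fix $t<w(x)$ and define $Y_\delta$ as above. For any $k$ and all small $\delta$, (8) shows that $\tau_k$ and all $e_k^{l,q_l}$, $l\le d$, are constant on $Y_\delta$. Each $\lambda_k^l$ then varies there by less than $s$. By Lemma 3(e), the diameter of $Y_\delta$ tends to zero with $\delta$.

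Suppose that (3) fails for every $i$ and $\delta$. Then each $Y_\delta$ contains, for each $i$, a point with $i$-th coordinate greater than $x_i-\delta$. Choose any $y^\delta\in Y_\delta$. Since the diameters vanish, the componentwise minimum $\min\{x,y^\delta\}$ tends to $x$ from below. Therefore

$$w(x)=\lim_{\delta\to0}w(\min\{x,y^\delta\})\le\lim_{\delta\to0}w(y^\delta)=t,$$

a contradiction.

*Assembly.* Proceed through $j=d,d-1,\dots,1$. First represent the children of all basic codes of depth $j-1$ by appending equations (4). Use Claim 3 if $j=d$, and Claim 2 otherwise. Then represent each basic code of depth $j-1$ by one further equation, using Claim 1.

This ends with the code $w$ of depth $0$. If $f(x)-f(y)\ge\varepsilon$ and $M_k>1/\varepsilon$, then $\tau_k(x)>\tau_k(y)$, and no earlier letter is smaller for $x$. So (8) and Lemma 1 give $f=g(w,w)$. Append this equation and give its unknown the number $1$.

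The choice of arguments at every stage depends only on $n$. There are at most $ds^2$ basic codes at each of $d$ depths. Each, together with its children, takes at most $1+2ds$ equations. Thus

$$m\le1+d^2s^2(1+2ds)\le2s^6.\qquad■$$

To see that this bound needs cycles, let $\varphi$ be the multilinear extension of a hard monotone Boolean function from [11]. Then $f=\frac23\varphi+\frac1{3n}\sum_ix_i$ is strictly isotone, and thresholding it at $1/2$ recovers the Boolean function. A system without cycles representing $f$ therefore has size $2^{n^{\Omega(1)}}$.

**Corollary 1.** *For the system of Theorem 1, start at $z=0$ and perform the Gauss–Seidel updates $z_j\leftarrow g_j(v_j,v_j')$ cyclically. The iterates of $z_1$ increase to $f(x)$, uniformly in $x\in X$.*

*Proof.* By isotonicity, the iterates are non-decreasing and stay below $z(x)$. By continuity their limit solves (2), so it equals $z(x)$. Each iterate is continuous in $x$, and so is $f$. Dini's theorem gives uniformity. ■

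Applying these results to $1-f(\mathbf 1-x)$ and reflecting all variables gives a representation by the greatest solution. It is approached by decreasing iterates, which is the direction used in [1].

**Corollary 2.** *Let $G:X\to R^n$ be Lipschitz, with $G_i$ strictly decreasing in $x_j$ for all $j\ne i$. There is a continuous Z-mapping $\widetilde G$ on $X\times I^{nm}$, with $m$ as in Theorem 1, each component of which depends on at most two off-diagonal variables, such that the following holds. For every diagonal term $\Phi$ on $X$, the set $Q(G+\Phi)$ is the projection onto $X$ of $Q(\widetilde G+(\Phi,0))$. In particular, the least solution of the enlarged MCP projects to the least solution of the MCP for $G+\Phi$.*

*Proof.* For large $L$, each function $Lx_i-G_i(x)$ is strictly isotone. After rescaling,

$$G_i(x)=Lx_i+\alpha-\gamma f_i(x),$$

where $\gamma>0$ and the $f_i:X\to I$ are continuous and strictly isotone. Represent each $f_i$ by Theorem 1, with unknowns $z^i$. Let the component of $\widetilde G$ belonging to $x_i$ be $Lx_i+\alpha-\gamma z^i_1$. Let the component belonging to $z_j^i$ be $z_j^i-g_j^i(v_j,v_j')$.

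If $(x,z)\in Q(\widetilde G+(\Phi,0))$, then each $z^i$ is a supersolution; at a coordinate equal to $1$ the required inequality is automatic. Hence $z_1^i\ge f_i(x)$, which gives $x\in Q(G+\Phi)$. Conversely, any $x\in Q(G+\Phi)$ lifts by taking the least solutions $z^i(x)$. Projection preserves least elements. ■

## 4. A Function with No Finite Representation

Adding a small increasing linear function makes any isotone function strictly isotone. So the fixed pattern of Theorem 1 approximates every continuous isotone $f:X\to I$ to any accuracy. Exact representation, however, can fail at every size.

Let $S$ be a finite planar set with distinct abscissae and distinct ordinates. Its *rectangle graph* joins two points if the closed axis-parallel rectangle that they span contains no other point of $S$. Chen, Pach, Szegedy and Tardos [3] proved that *these graphs have unbounded chromatic number*. We write $\chi$ for the chromatic number.

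Rescale $S$ into $[1/4,3/4]^2$. Identify a vertex $(\xi,\eta)$ with the point $(\xi,1-\xi,\eta,1-\eta)\in I^4$. Identify an edge with the componentwise maximum of its endpoints. Let $C$ be the set of all these points.

No vertex is smaller than a point of $C$ in all four coordinates. This is clear when that point is a vertex. When it is an edge, such a vertex would lie inside its rectangle. Hence the isotone function

$$f_S(x)=\max_{p\text{ a vertex}}\ \min_{1\le i\le4}(x_i-p_i)$$

satisfies

$$f_S(c+t\mathbf 1)=t\qquad(c\in C,\ 0\le t\le1/4). \tag{10}$$

Choose sets $S_k$ whose rectangle graphs have chromatic numbers tending to infinity. Let $\theta$ be the componentwise projection of $R^4$ onto $I^4$, and put

$$f(x)=\frac12+\sum_{k\ge1}4^{-k}f_{S_k}\big(\theta(2^kx-\mathbf 1)\big). \tag{11}$$

This function is isotone and 1-Lipschitz, and it maps $I^4$ into $I$.

**Theorem 2.** *No finite system (2), continuous or not, represents the Lipschitz isotone function (11).*

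*Proof.* Suppose that a system of size $m$ has $z_1=f$. Fix $k$, and let $\Gamma$ and $C$ be the graph and the point set of $S_k$. We bound $\chi(\Gamma)$ in terms of $m$ alone, which is a contradiction for large $k$.

Write $z_{m+i}=x_i$ for the four parameters. For $c\in C$ and $0\le t\le1/4$, put

$$Z_j(c,t)=z_j\big(2^{-k}(c+(1+t)\mathbf 1)\big).$$

This is isotone in $c$ and $t$. On $[2^{-k},2^{1-k}]^4$, all terms of (11) except the $k$-th are constant. By (10), $Z_1(c,t)$ is therefore independent of $c$ and strictly increasing in $t$.

*Step 1: two nearby levels.* The finitely many functions $Z_j(c,\cdot)$ are all continuous outside a countable set. On some uncountable set of their continuity points, exactly the same equalities $Z_j(c,t)=Z_j(c',t)$ hold. Some point $t$ of this set is a limit of smaller points of the set. Take such a point $t'<t$ sufficiently close to $t$, and write $Z_j(c)=Z_j(c,t)$ and $Z'_j(c)=Z_j(c,t')$. Then, for all $j,c,c'$,

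$$Z_j(c)=Z_j(c')\Rightarrow Z'_j(c)=Z'_j(c'),\qquad Z_j(c)<Z_j(c')\Rightarrow Z_j(c)<Z'_j(c'). \tag{12}$$

*Step 2: a consequence of leastness.* The *points* of a subgraph $H$ are its vertices and edges. Let $J(H)$ be the set of indices $j$ for which $Z_j$ is constant on the points of $H$. Always $1\in J(H)$. Suppose that $H$ has at least two vertices. Distinct vertices differ in every coordinate, so $J=J(H)$ contains no parameter index.

We claim that each vertex $p$ of $H$ has an index $j\in J$ with the following property:

$$\text{no point }c\text{ of }H\text{ has }Z_a(p)<Z_a(c)\text{ for all arguments }z_a\text{ of }g_j\text{ with }a\notin J. \tag{13}$$

In particular, $g_j$ then has at least one argument outside $J$.

Otherwise, choose for each $j\in J$ a point $c_j$ violating (13). For $a\in J$, let $\zeta_a$ be the common value of $Z'_a$ on $H$, which exists by (12). For $a\notin J$, put $\zeta_a=Z_a(p)$.

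If $j\in J$, then (12) gives $\zeta_a\le Z'_a(c_j)$ for both arguments of $g_j$. So the value of $g_j$ at $\zeta$ is at most $Z'_j(c_j)=\zeta_j$. If $j\le m$ and $j\notin J$, the same inequality follows from $\zeta\le Z(p)$. Thus $\zeta$ is a supersolution with the same parameters as $Z(p)$. But $\zeta_1<Z_1(p)$, contradicting leastness. The claim follows.

*Step 3: colouring.* Partition the vertices of $H$ into at most $m$ classes according to a choice of $j$ in (13). Let $H_j$ be the subgraph induced by one class. Let $a,b$ index the arguments of $g_j$ outside $J$, with $a=b$ if there is only one.

An edge lies above its endpoints. By (13), each endpoint therefore agrees with the edge in $Z_a$ or in $Z_b$. Divide the edges of $H_j$ into three kinds:

1. both endpoints agree with the edge in $Z_a$;
2. this fails, but both agree with it in $Z_b$;
3. all remaining edges.

Every connected component $H'$ of the first kind has $J(H')\supseteq J\cup\{a\}$. Every component of the second kind has $J(H')\supseteq J\cup\{b\}$.

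The edges of the third kind form a bipartite graph. To prove this, define for each vertex $r$ of $H_j$

$$\psi(r)=\min\{Z_b(r')\mid r'\text{ a vertex of }H_j,\ Z_a(r')\le Z_a(r)\}.$$

The endpoints of an edge $e$ of the third kind can be named so that

$$Z_a(p')<Z_a(p)=Z_a(e),\qquad Z_b(p)<Z_b(p')=Z_b(e).$$

By (13), every vertex $r$ of $H_j$ with $Z_a(r)<Z_a(e)$ has $Z_b(r)\ge Z_b(e)$. For these vertices, $\psi(r)\ge Z_b(e)=\psi(p')$. For all other vertices, $\psi(r)\le\psi(p)<Z_b(e)$. Thus $\psi(p)$ and $\psi(p')$ are consecutive among the distinct values of $\psi$. Colouring those values alternately gives a bipartition.

Let $\kappa_r$ be the largest chromatic number of a subgraph $H$ with $|J(H)|\ge r$. If $|J(H)|>m$, some parameter is constant on $H$, so $H$ has only one vertex. Hence $\kappa_{m+1}=1$. On each $H_j$ take the product of the colourings for the three kinds of edges, and use separate colours for different $j$. This gives

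$$\kappa_r\le2m\,\kappa_{r+1}^2,\qquad r=1,\dots,m.$$

So $\chi(\Gamma)\le\kappa_1$ is bounded in terms of $m$. ■

Theorem 1 concerns the least solution only. Its systems have other solutions, their auxiliary coordinates may be discontinuous in $x$, and no rate of convergence is asserted. We do not know whether a representation with a unique solution always exists under the same hypotheses, or whether strictness is needed for $n=3$.

## REFERENCES

1. E. Allevi, A. Gnudi and I. V. Konnov, An extended Gauss-Seidel method for multi-valued mixed complementarity problems, *Taiwanese J. Math.*, **13** (2009), 777–788.

2. V. I. Arnold, On functions of three variables, *Dokl. Akad. Nauk SSSR*, **114** (1957), 679–681.

3. X. Chen, J. Pach, M. Szegedy and G. Tardos, Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles, *Random Structures Algorithms*, **34** (2009), 11–23.

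4. H. Daniels and M. Velikova, Monotone and partially monotone neural networks, *IEEE Trans. Neural Networks*, **21** (2010), 906–917.

5. Y. Filmus, P. Hrubeš and M. Lauria, Semantic versus syntactic cutting planes, *Proc. STACS 2016*, LIPIcs **47**, Article 35.

6. P. Hrubeš and P. Pudlák, A note on monotone real circuits, *Inform. Process. Lett.*, **131** (2018), 15–19.

7. A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR*, **114** (1957), 953–956.

8. I. V. Konnov, An extension of the Jacobi algorithm for multi-valued mixed complementarity problems, *Optimization*, **56** (2007), 399–416.

9. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.*, **40** (1934), 837–842.

10. D. Mikulincer and D. Reichman, Size and depth of monotone neural networks: interpolation and approximation, *Proc. NeurIPS 2022*; arXiv:2207.05275.

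11. P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, *J. Symbolic Logic*, **62** (1997), 981–998.

12. A. Rosenbloom, Monotone real circuits are more powerful than monotone Boolean circuits, *Inform. Process. Lett.*, **61** (1997), 161–164.

13. A. Tamir, Minimality and complementarity properties associated with Z-functions and M-functions, *Math. Program.*, **7** (1974), 17–31.

14. A. Tarski, A lattice-theoretical fixpoint theorem and its applications, *Pacific J. Math.*, **5** (1955), 285–309.
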